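# A Shorter Route to Quasi-Exponential Storage Capacity

Claude

*Autonomous unpublished manuscript*

**Abstract**

Dohmatob's capacity theorem says that product-of-sums Hopfield networks recover quasi-exponentially many random memories from corrupted cues. We give a short, elementary proof. The error probability is bounded by the mean of a noise-to-signal ratio, and this mean is estimated group by group, with no separate concentration bounds for the signal and the crosstalk. The theorem as originally stated turns out to be false in two extreme regimes. We identify them exactly, and prove the theorem, with its original constants, in every other case.

## 1 Introduction

A classical Hopfield network on $N$ neurons retrieves of order $N/\log N$ random patterns without error [8, 12]. Dohmatob [4] proposed a network with far larger capacity, the *product-of-sums Hopfield network* (PSHN), whose neurons are split into $k$ groups of size $L=N/k$. For a fixed corruption level $\theta\in[0,1)$, put

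$$a:=1-\theta,\qquad b:=e^{-1/(2a)},\qquad p:=1-\theta/2,\qquad q:=\theta/2 .$$

The main theorem of that paper [4, Theorem 4.3], where $L$ is written $N_1$, states that the robust storage capacity satisfies

$$M_{N,\theta}\ge (abL)^{k-1}\qquad\text{if } L\ge C\log N \text{ with } C\ge 73/p. \tag{1}$$

For $L\sim C\log N$, this gives $M_{N,\theta}\ge e^{cN\log\log N/\log N}$. We make two contributions.

- *A Short Proof.* Once everything outside one group is fixed, the crosstalk in that group is a weighted sum of independent signs. We bound the chance of an error by a *linear* function of the squared weights, and then take one expectation (Theorem 3.1). This replaces both the lower bound on the signal and the Gaussian tail bound on the crosstalk used in [4].
- *The Exact Range of Validity.* Statement (1) cannot be proved verbatim. It fails when there are too few groups, which can only happen for $k<4\log\log N$. It also fails when the groups are too short for the corruption level, which can only happen for $\theta>7/8$. Theorem 3.2 gives a necessary and sufficient condition for (1).

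Appendix A discusses earlier work. Appendix B contains the whole proof of the capacity bound. Appendix C only serves to show that the excluded cases are false. No result of [4] is used.

## 2 Product-of-Sums Hopfield Networks

**Memories and Cues.** Let $G_1,\dots,G_k$ partition $[N]=\{1,\dots,N\}$ into groups of size $L$. The memories $x^{(1)},\dots,x^{(M)}$ are independent and uniform on $\{\pm1\}^N$. By symmetry, it suffices to study the retrieval of $x:=x^{(1)}$. The cue $y$ is obtained from $x$ by overwriting with $-1$ a uniformly random set of $r=\lfloor\theta N\rfloor$ coordinates. This set, the *mask*, is independent of the memories.

**The Update Rule.** Define

$$S_j^{(\mu)}:=\sum_{n\in G_j}x_n^{(\mu)}y_n,\qquad c_i^{(\mu)}:=\prod_{j\ne i}S_j^{(\mu)} .$$

The output of the network at a neuron $n\in G_i$ is

$$T_n(y):=\operatorname{sign}(\Delta_n),\qquad \Delta_n:=\sum_{\mu=1}^M c_i^{(\mu)}x_n^{(\mu)} .$$

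Any fixed convention for $\operatorname{sign}(0)$ may be used. We write $S_j:=S_j^{(1)}$, and call $A_i:=c_i^{(1)}$ the *signal*. We assume $k\ge2$: for $k=1$, statement (1) only says that a single stored memory is returned, which is immediate.

**Definition 2.1 (Robust Storage Capacity).** *Let $P_{\rm err}(M):=\mathbb P(T(y)\ne x)$. Let $M_{N,\theta}(\varepsilon)$ be the largest $M\in[2^N]$ with $P_{\rm err}(M)\le\varepsilon$, or $0$ if there is none. We write $M_{N,\theta}\ge B_N$ if*

$$\liminf_{N\to\infty}M_{N,\theta}(\varepsilon)/B_N\ge1\quad\text{for every }\varepsilon>0 .$$

This is the meaning of a lower bound under [4, Definition 4.1], which determines the capacity only up to a factor $1+o(1)$. Throughout, "w.h.p." means with probability tending to $1$ as $N\to\infty$.

## 3 Analysis of Storage Capacity

### 3.1 A Finite-Size Error Bound

Let $\pi_N:=\mathbb P(\min_j S_j\le0)$ be the probability that the cue fails to be positively correlated with its memory on some group. It does not depend on $M$.

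**Theorem 3.1.** *For all $k\ge2$, $L\ge3$, $M\ge1$ and $0<s<a$,*

$$P_{\rm err}(M)\le\pi_N+2kM\log L\,\Big(\frac1{s^2L}+Le^{-(a-s)^2L/2}\Big)^{k-1}. \tag{2}$$

*Moreover, $\pi_N\le k(1-a^2)^{L/2}$.*

The term in parentheses is $(1+o(1))/(s^2L)$, and $s$ may be taken close to $a$. Each group therefore contributes a factor of almost $a^2L$ to the capacity. This leaves room to spare in (1), because $ue^{-u}\le1/e$ at $u=1/(2a)$ gives

$$\frac{ab}{a^2}=\frac ba\le\frac2e<\frac34 . \tag{3}$$

### 3.2 The Capacity Theorem

Set $C_\theta:=-2/\log(1-a^2)$ for $\theta>0$, and $C_0:=0$.

**Theorem 3.2.** *Let $k\ge2$ and $L\ge C\log N$, with $C\ge73/p$. Then $M_{N,\theta}\ge(abL)^{k-1}$ if and only if*

$$\text{(i)}\ \ \pi_N\to0\qquad\text{and}\qquad\text{(ii)}\ \ \liminf_{N\to\infty}\frac{(a/b)^{k-1}}{2\log N}\ge1 .$$

*Condition* (i) *holds if $C\ge C_\theta$, which is automatic for $\theta\le7/8$. Condition* (ii) *holds if $k\ge4\log\log N$.*

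*Suppose in addition that $L\sim C\log N$. If $C\ge C_\theta$, then $M_{N,\theta}\ge e^{cN\log\log N/\log N}$ for every $c<1/C$. If $C<C_\theta$, then $M_{N,\theta}(\varepsilon)=0$ for each $\varepsilon<1/2$ and all large $N$.*

Neither condition follows from the hypotheses of (1). Condition (ii) fails for every bounded $k$. For $\theta=0.9$, we have $73/p<133$ and $C_\theta>198$, so condition (i) fails for $L\sim150\log N$.

Condition (ii) comes from the regime of very few groups, where the capacity can be found exactly.

**Proposition 3.1.** *Let $2\le k\le4\log\log N$ and $M_*:=(a^2L)^{k-1}/(2\log N)$, and fix $\delta\in(0,1)$. Then:*

*(a) $P_{\rm err}(\lfloor(1-\delta)M_*\rfloor)\to0$.*

*(b) $P_{\rm err}(M)\to1$ for every sequence $M\ge(1+\delta)M_*$.*

## 4 Concluding Remarks

The proof uses two features of the PSHN. The weights seen by a group do not involve that group, and their second moments are products over the other groups.

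The argument also improves the base in (1). If $L\to\infty$, $\pi_N\to0$ and $k/\log\log N\to\infty$, then (2) with $s^2>\rho$ gives $M_{N,\theta}\ge(\rho L)^{k-1}$ for every fixed $0<\rho<a^2$. As in [4], all our results concern the one-step retrieval of a prescribed memory.

## References

[1] E. Agliari, A. Barra, A. Ladiana, and A. Lepre. Exponential capacity in multilayer hetero-associative neural networks. arXiv:2607.29554, 2026.

[2] A. Bovier. Sharp upper bounds on perfect retrieval in the Hopfield model. *Journal of Applied Probability*, 36(3):941–950, 1999.

[3] M. Demircigil, J. Heusel, M. Löwe, S. Upgang, and F. Vermet. On a model of associative memory with huge storage capacity. *Journal of Statistical Physics*, 168:288–299, 2017.

[4] E. Dohmatob. A different route to exponential storage capacity. In *NeurIPS Workshop on Associative Memory and Hopfield Networks*, 2023.

[5] B. Efron. Student's t-test under symmetry conditions. *Journal of the American Statistical Association*, 64:1278–1302, 1969.

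[6] W. Feller. *An Introduction to Probability Theory and Its Applications*, volume II, second edition. Wiley, 1971.

[7] W. Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58:13–30, 1963.

[8] J. J. Hopfield. Neural networks and physical systems with emergent collective computational abilities. *Proceedings of the National Academy of Sciences*, 79(8):2554–2558, 1982.

[9] B. Kosko. Bidirectional associative memories. *IEEE Transactions on Systems, Man, and Cybernetics*, 18(1):49–60, 1988.

[10] D. Krotov and J. J. Hopfield. Dense associative memory for pattern recognition. In *Advances in Neural Information Processing Systems*, volume 29, 2016.

[11] M. Löwe and F. Vermet. On associative neural networks for sparse patterns with large capacities. arXiv:2603.26217, 2026.

[12] R. J. McEliece, E. C. Posner, E. R. Rodemich, and S. S. Venkatesh. The capacity of the Hopfield associative memory. *IEEE Transactions on Information Theory*, 33(4):461–482, 1987.

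[13] C. M. Newman. Memory capacity in neural network models: Rigorous lower bounds. *Neural Networks*, 1:223–238, 1988.

[14] A. Panconesi and A. Srinivasan. Randomized distributed edge coloring via an extension of the Chernoff–Hoeffding bounds. *SIAM Journal on Computing*, 26(2):350–368, 1997.

# Appendix

## A Related Work

The model and statement (1) are due to Dohmatob [4], whose argument is the only earlier one we know for this result. It proves a high-probability lower bound on the signal, expands the crosstalk into monomials to obtain a Gaussian tail bound, and compares the two. We keep its split into signal and crosstalk, which is classical [12, 2], and its use of a Chernoff bound for the group overlaps.

The tail bound in [4] treats the monomials as independent signs, which they are not when $k\ge3$. For a neuron in $G_1$, take distinct $u,u'\in G_2$ and distinct $v,v'\in G_3$. Four monomials that differ only in the choice of $u$ or $u'$, and of $v$ or $v'$, have product $1$. Our proof does not need this step. Table 1 summarizes the differences.

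| | Argument in [4] | Proof of Theorem 3.1 |
|---|---|---|
| Quantities estimated | signal and crosstalk separately, w.h.p. | one ratio, in expectation |
| Corrupted bits | treated as independent | fixed-size mask, as defined |
| Factor obtained per group | $a^2b^2L$, less than the stated $abL$ | $s^2L$, for any $s<a$ |

*Table 1: The two routes to the capacity bound.*

Networks with higher-order interactions were studied by Newman [13] and by Krotov and Hopfield [10]. Demircigil et al. [3] also average first over the sign at the updated neuron. They then truncate and expand a moment generating function, for a fixed interaction order. Löwe and Vermet [11] allow growing orders in models with sparse patterns, and Agliari et al. [1] study an energy that is exponential in pairwise products of layer overlaps. For $k=2$, the PSHN is Kosko's bidirectional memory [9].

Our tools are standard. Conditioning so as to leave a weighted sum of independent signs is an old device (see, e.g., [5]). Lemma B.1 is the Chernoff–Hoeffding bound for negatively correlated indicators [14], and we include its proof. Proposition 3.1 is the analogue of the classical threshold in [12, 2].

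## B Proof of the Capacity Bound

We use Hoeffding's inequality [7] in the following form: for independent uniform signs $\epsilon_\mu$ and real weights $w_\mu$,

$$\mathbb P\Big(\sum_\mu w_\mu\epsilon_\mu\le-1\Big)\le e^{-1/(2R)},\qquad R:=\sum_\mu w_\mu^2 . \tag{4}$$

The right side is read as $0$ when $R=0$.

### B.1 A Chernoff Bound for the Cue

**Lemma B.1.** *For nonempty $U\subseteq[N]$ and $0<s<a$, the overlap $S(U):=\sum_{n\in U}x_ny_n$ satisfies*

$$\mathbb P(S(U)\le s|U|)\le e^{-(a-s)^2|U|/2},\qquad \mathbb P(S(U)\le0)\le(1-a^2)^{|U|/2}.$$

*Proof.* We have $y_n\ne x_n$ exactly when $n$ is masked and $x_n=1$. So any $m$ given bits are all wrong with probability at most $q^m$. For $\lambda\ge0$, expanding the product gives

$$\mathbb E\,e^{-\lambda S(U)}=e^{-\lambda|U|}\,\mathbb E\prod_{n\in U}\big(1+(e^{2\lambda}-1)\mathbf 1_{y_n\ne x_n}\big)\le\phi(\lambda)^{|U|},$$

where $\phi(\lambda):=pe^{-\lambda}+qe^{\lambda}$. Since $\phi(0)=1$, $\phi'(0)=-a$ and $(\log\phi)''=1-(\phi'/\phi)^2\le1$, we have $\phi(\lambda)\le e^{-a\lambda+\lambda^2/2}$. Markov's inequality with $\lambda=a-s$ gives the first bound. The second follows from $\inf_{\lambda\ge0}\phi(\lambda)=2\sqrt{pq}=\sqrt{1-a^2}$. □

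### B.2 Proof of Theorem 3.1

The bound on $\pi_N$ follows from Lemma B.1 and a union bound. We work on the event $\Omega:=\{\min_jS_j\ge1\}$, whose complement has probability $\pi_N$.

Fix a group $i$, and put $w_\mu:=c_i^{(\mu)}/A_i$ and $R_i:=\sum_{\mu\ge2}w_\mu^2$. A neuron $n\in G_i$ can err only if

$$\frac{x_n\Delta_n}{A_i}=1+\sum_{\mu\ge2}w_\mu\,x_nx_n^{(\mu)}\le0 . \tag{5}$$

Let $\mathcal F_i$ be generated by $x$, $y$, and the entries of the other memories outside $G_i$. Given $\mathcal F_i$, the weights are fixed and the $x_nx_n^{(\mu)}$ are independent uniform signs. By (4) and a union bound, on $\Omega$,

$$\mathbb P(\text{error in }G_i\mid\mathcal F_i)\le\min\big(1,\,Le^{-1/(2R_i)}\big)\le2R_i\log L . \tag{6}$$

The last step is the inequality $\min(1,Le^{-t})\le(\log L)/t$. It is clear for $0<t\le\log L$, and holds for larger $t$ because $te^{-t}$ decreases on $[1,\infty)$.

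It remains to average $R_i$. Given $x$ and $y$, the $S_j^{(\mu)}$ with $\mu\ge2$ are independent and have second moment $L$. Hence, on $\Omega$,

$$\mathbb E[R_i\mid x,y]=(M-1)\prod_{j\ne i}\frac L{S_j^2}\le M\prod_{j\ne i}\Big(\frac1{s^2L}+L\,\mathbf 1_{S_j\le sL}\Big).$$

A product of $m$ of these indicators has mean at most $e^{-m(a-s)^2L/2}$, by Lemma B.1 applied to the union of the $m$ groups. Expanding the product therefore gives

$$\mathbb E[R_i\mathbf 1_\Omega]\le M\Big(\frac1{s^2L}+Le^{-(a-s)^2L/2}\Big)^{k-1}.$$

Integrating (6) over $\Omega$ and summing over $i$ proves (2). □

### B.3 Proof of Theorem 3.2: Sufficiency

Assume (i) and (ii). We treat separately the values of $N$ with $k\ge4\log\log N$ and those with $k<4\log\log N$.

For the former, use (3) to fix $s<a$ with $ab/s^2<3/4$. Take $M=\lceil(abL)^{k-1}\rceil$, which is at most $L^k\le2^N$. For large $N$, (2) gives

$$P_{\rm err}(M)\le\pi_N+4k\,(3/4)^{k-1}\log N .$$

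This tends to $0$, because $4\log(4/3)>1$. For the latter, (ii) says that $M_*\ge(1-o(1))(abL)^{k-1}$, and Proposition 3.1(a) applies.

We now check the stated criteria. If $C\ge C_\theta$, then $\pi_N\le k/N\to0$. If $a\ge1/8$, then $73a^2\ge1+a$, and so

$$C_\theta\le 2/a^2\le146/(1+a)=73/p .$$

If $k\ge4\log\log N$, then (ii) follows from $a/b>4/3$. Finally, if $L\sim C\log N$, then $(k-1)\log(abL)\sim N\log\log N/(C\log N)$, which gives the quasi-exponential bound. □

### B.4 Proof of Proposition 3.1(a): Very Few Groups

Here $L=N^{1-o(1)}$, $3^k=N^{o(1)}$ and $M_*\ge N^{1-o(1)}$. Lemma B.1 with $s=a-L^{-1/4}$ shows that w.h.p.

$$\min_jS_j>aL-L^{3/4},\quad\text{and hence}\quad\min_iA_i\ge(1-o(1))(aL)^{k-1}. \tag{7}$$

For fixed $i$, the $c_i^{(\mu)}$ with $\mu\ge2$ are i.i.d., with second moment $L^{k-1}$ and fourth moment at most $(3L^2)^{k-1}$. For any fixed set $I$ of $m\ge N^{1-o(1)}$ such indices, Chebyshev's inequality gives

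$$\mathbb P\Big(\Big|\frac{\sum_{\mu\in I}(c_i^{(\mu)})^2}{mL^{k-1}}-1\Big|>N^{-1/4}\Big)\le\frac{3^k\sqrt N}{m}=o(1/k). \tag{8}$$

With $M=\lfloor(1-\delta)M_*\rfloor$, it follows that w.h.p. $R_i\le(1-\delta/2)/(2\log N)$ for every $i$. The first inequality in (6) then yields

$$P_{\rm err}(M)\le o(1)+N^{1-1/(1-\delta/2)}\to0 .\qquad\square$$

## C Proof That the Excluded Cases Are False

### C.1 Necessity of Condition (i)

Suppose that $S_1>0$ and $S_j\le0$ for some $j$. Since $S_1A_1=S_jA_j$, some $A_i$ is nonpositive. Suppose also that $x$ takes both values on every group, and choose $n\in G_i$ with $x_n\ne\operatorname{sign}(0)$.

Given $x$ and $y$, the variable $x_n\Delta_n-A_i$ is symmetric. So $x_n\Delta_n\le0$ with conditional probability at least $1/2$, and in that case neuron $n$ errs. By Lemma B.1, for every $M$,

$$P_{\rm err}(M)\ge\tfrac12\big(\pi_N-(1-a^2)^{L/2}-k2^{1-L}\big)=\tfrac12\pi_N-o(1). \tag{9}$$

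If (i) fails, then $M_{N,\theta}(\varepsilon)=0$ along a subsequence for small $\varepsilon$. □

### C.2 The Case $L\sim C\log N$ with $C<C_\theta$

Here $\theta>0$. By (9), it suffices to show that $\pi_N\to1$. Write $(z)_m$ for the falling factorial. The mask meets $G_1\cup G_2$ in a prescribed $m$-element set with probability

$$\frac{(r)_m(N-r)_{2L-m}}{(N)_{2L}}=\big(1+O(L^2/N)\big)\,\theta^m(1-\theta)^{2L-m},$$

uniformly in $m$. Hence $\mathbb P(S_1\le0)\sim\tau$ and $\mathbb P(S_1\le0,\,S_2\le0)\sim\tau^2$, where

$$\tau:=\mathbb P\big(\operatorname{Bin}(L,q)\ge L/2\big)\ge\frac{2^L}{L+1}\,q^{\lceil L/2\rceil}p^{\lfloor L/2\rfloor}=N^{-C/C_\theta+o(1)}.$$

Let $Y$ count the groups with $S_j\le0$. Then $\mathbb EY\sim k\tau\to\infty$ and $\mathbb EY^2\sim(\mathbb EY)^2$. By the Cauchy–Schwarz inequality, $\pi_N\ge(\mathbb EY)^2/\mathbb EY^2\to1$. □

### C.3 Proof of Proposition 3.1(b)

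We use the Berry–Esseen theorem [6, Section XVI.5]. For independent uniform signs $\epsilon_\mu$, weights with $\sigma^2=\sum w_\mu^2>0$, and any real $t$,

$$\Big|\mathbb P\Big(\sum w_\mu\epsilon_\mu<-t\Big)-\Phi(-t/\sigma)\Big|\le\frac{6\sum|w_\mu|^3}{\sigma^3}, \tag{10}$$

where $\Phi$ is the standard normal distribution function.

The total overlap $\sum_jS_j$ equals $N-r$ plus a sum of $r$ independent signs, so it is at most $aN+N^{3/4}$ w.h.p. Together with (7), this gives $|S_j-aL|\le kN^{3/4}$ for all $j$. Thus $A_1=(1+o(1))(aL)^{k-1}$ w.h.p.

Take $i=1$, and split $\{2,\dots,M\}$ into three sets whose sizes differ by at most one. Put $\beta:=1/(1+\delta/2)<1$. By (8), w.h.p. each of the three sets $I$ satisfies

$$\sigma_I^2:=\sum_{\mu\in I}w_\mu^2=\frac{(1+o(1))M}{3(a^2L)^{k-1}}\ge\frac1{6\beta\log N}.$$

The fourth-moment bound gives $\mathbb E|c_1^{(\mu)}|^3\le3^kL^{3(k-1)/2}$. By Markov's inequality and (8), the right side of (10) for each $I$ is w.h.p. $O(3^k\log N/\sqrt M)$, which is at most $N^{-1/2+o(1)}$.

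All these events belong to $\mathcal F_1$. On them, for each $n\in G_1$ and each of the three sets $I$,

$$\mathbb P\Big(\sum_{\mu\in I}w_\mu x_nx_n^{(\mu)}<-\tfrac13\,\Big|\,\mathcal F_1\Big)\ge\Phi\Big(-\sqrt{\tfrac{2\beta}3\log N}\Big)-N^{-1/2+o(1)}=N^{-\beta/3-o(1)}.$$

The three sums are conditionally independent. If all three are below $-1/3$, the expression in (5) is negative. So neuron $n$ errs with conditional probability at least $N^{-\beta-o(1)}$. The $L=N^{1-o(1)}$ neurons of $G_1$ err independently given $\mathcal F_1$, so w.h.p. one of them errs. □

### C.4 Necessity of Condition (ii)

If (ii) fails, there is $\delta\in(0,1)$ such that $M_*\le(1-\delta)(abL)^{k-1}$ along a subsequence. On it, $k<4\log\log N$ eventually, by (3). Proposition 3.1(b) then gives

$$M_{N,\theta}(1/2)\le(1+\delta)M_*\le(1-\delta^2)(abL)^{k-1}$$

for all large $N$ in the subsequence. Thus (1) fails, and the proof of Theorem 3.2 is complete. □
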